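# Optimal Separation for Collapsing Levels in the Gaussian Interaction ANOVA Model with Classes of Unknown Number and Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factorial experiment with interactions, two levels of a factor can be collapsed when their cell means agree at every setting of the other factors. Post and Bondell proved an oracle property for their GASH-ANOVA estimator of this structure, for a fixed table with growing replication. This paper proves a finite-sample oracle property for a different estimator, based on pairwise comparisons of candidate structures. The result holds for Gaussian errors and any complete table, with a variance that is known or estimated accurately enough. The classes of levels may have any number and any sizes, and neither needs to be known. For balanced designs with a fixed number $D$ of factors, the separation required between classes is minimax optimal up to a constant. We also find the exact threshold when the classes are few but may be single levels. If each factor has $a\to\infty$ levels in boundedly many classes, and the variance is known, the threshold for the standardized squared separation is $\max\{8,2D\}\log a$. The estimator uses an exhaustive search.

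# 1 Introduction

An analyst with a continuous response and several factors usually wants to know which factors matter and which of their levels can be treated as one. Bondell and Reich (2009) answered both questions in the additive model by penalizing pairwise differences of effects. Post and Bondell (2013) extended the idea to models with interactions. Their GASH-ANOVA procedure collapses two levels only when the main effects and all the related interactions agree. They showed that it has the oracle property: it finds the true structure with probability tending to one, and has the limiting distribution of least squares under that structure.

That theorem keeps the table and its means fixed while the replication grows. It therefore does not say how far apart two levels must be before they can be distinguished, and it does not cover many levels or one observation per cell. Later work on level fusion with many levels, such as Stokell, Shah and Tibshirani (2021) and Behdin et al. (2026), concerns additive models. The interaction model has instead been studied under the names biclustering and tensor block model. Wang and Zeng (2019) analyzed least squares, and Chi et al. (2020) bounded the estimation error of a convex method similar to GASH-ANOVA.

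The closest results are those of Han et al. (2022) and Even, Giraud and Verzelen (2025), which take the classes to be known in number and comparable in size. The former give statistical and computational limits for exact recovery. The latter show for two factors that, up to logarithmic terms, each factor can be clustered at the separation it would need if the classes of the other were known. Exact constants are available for one factor with a vector response, with two symmetric classes (Ndaoud, 2022) or classes of equal size (Chen and Yang, 2021), and for one elevated submatrix of known size (Butucea, Ingster and Suslina, 2015). In ANOVA, however, the number of classes is part of the question, and a single level that differs from all the others is a typical finding.

This paper removes both restrictions. We call the procedure PAT-ANOVA, for principal angle tournament. With Gaussian errors and a known or accurately estimated variance, it equals the oracle estimator with probability at least $1-\delta$ once the standardized squared separation in each factor $d$ is a large enough multiple of

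$$\log(a_d/\delta)+\sqrt{(L_d/s_d)\log(a_d/\delta)} .$$

Here $a_d$ is the number of levels, $s_d$ is the size of the smallest class, and $L_d$ is the number of cells formed by the other factors after they are collapsed. The multiple depends only on the number of factors, and the procedure is not told $L_d$ or $s_d$. In balanced designs no method can improve this order.

We also find the exact constants for balanced designs when the $\log a_d$ are comparable, the numbers of classes are $a_d^{o(1)}$, and $L_d=o(\log a_d)$. Squared separations $k_d\log a_d$ then suffice for classes of all sizes if

$$\min_d k_d>8\qquad\text{and}\qquad \sum_d 2/k_d<1,$$

and do not suffice if either inequality is strictly reversed. The first condition is the familiar one for two large classes. The second is a joint constraint on the factors, caused by small classes, and it can be active only with five or more factors.

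Section 2 sets up notation and recalls GASH-ANOVA. Section 3 defines the procedure, Section 4 states its properties, and Section 5 treats computation and tuning. Section 6 discusses what remains open, and the proofs are in the appendix.

# 2 Notation and GASH-ANOVA

## 2.1 Notation

There are $D$ factors with $2\le a_1\le\dots\le a_D$ levels, giving $N=\prod_d a_d$ cells. Each observation is its cell mean plus an error. Unless stated otherwise, the errors are independent $N(0,\sigma^2)$. The array $\mu$ of cell means is unrestricted, so interactions of all orders are allowed.

Every cell has at least $r\ge1$ observations. Let $\bar y$ be the array of averages of $r$ observations per cell, chosen without looking at the responses. Then

$$Y=\sqrt r\,\bar y/\sigma=\Theta+Z,\qquad \Theta=\sqrt r\,\mu/\sigma,$$

where $Z$ has independent standard normal entries. The design is balanced if every cell has exactly $r$ observations. All norms are Euclidean.

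The *slice* of an array at level $i$ of factor $d$ is the subarray with that factor held at $i$. A *structure* $m=(\pi_1,\dots,\pi_D)$ is a partition of the levels of each factor into classes. In the true structure $m^*$, two levels share a class exactly when their slices of $\mu$ are equal. A factor with one class drops out of the model.

The *separation* $\Delta_d$ is the smallest distance between two unequal slices of $\Theta$ for factor $d$. It is infinite if that factor has one class.

For a structure $m$, let $K_d$ be the number of classes of $\pi_d$ and $s_d$ the size of its smallest class, and put

$$L_d=\prod_{e\ne d}K_e,\qquad q_d=L_d/s_d .$$

Let $P_d$ be the orthogonal projection of $\mathbb R^{a_d}$ that averages within the classes of $\pi_d$. The range $V$ of $P=P_1\otimes\dots\otimes P_D$ is the collapsed ANOVA model. Primes mark the same quantities for a second structure $m'$. The *oracle estimator* $\tilde\mu$ is the least squares fit to all the data under $m^*$.

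## 2.2 GASH-ANOVA

For each pair of levels of a factor, GASH-ANOVA groups the main effect difference with the corresponding interaction differences. It penalizes least squares by an adaptively weighted sum of the maximum norms of these groups. A group vanishes exactly when the two slices are equal, so its target is $m^*$.

Theorem 1 of Post and Bondell (2013) treats a fixed two-way table. It assumes that each group is either entirely zero or has no zero entry. This excludes, for example, an additive table in which both factors matter. We make no assumption of this kind.

# 3 PAT-ANOVA

## 3.1 Method

Fix an error probability $0<\delta\le1/4$, a slack $0<\epsilon\le1/20$, and constants with

$$\kappa_d\ge8,\qquad \sum_{d=1}^D 2/\kappa_d\le1. \tag{1}$$

The default is $\kappa_d=\max\{8,2D\}$. For each structure $m$ define

$$\ell_d=\log a_d+\epsilon^{-2}\log\frac{DK_d}{\delta},\qquad R_d=\max\Big\{\kappa_d\ell_d,\ \frac4\epsilon\sqrt{\kappa_d\ell_dq_d}\Big\},\qquad \lambda_d=\frac{2(1-\epsilon)\ell_d}{R_d}. \tag{2}$$

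The quantity $R_d=R_d(m)$ is, up to the slack, the squared separation that will be needed if $m$ is true.

Now take two different structures $m$ and $m'$. For classes $C_k,C_l$ of $\pi_d$, put

$$w_{d,kl}=\sum_{C'\in\pi_d'}\frac{|C_k\cap C'|\,|C_l\cap C'|}{|C'|},\qquad g_d=\sum_{k<l}w_{d,kl},\qquad G=\sum_d\ell_dg_d .$$

Thus $g_d$ is a Gini index of how much $\pi'_d$ mixes the classes of $\pi_d$. It is zero exactly when $\pi'_d$ refines $\pi_d$. Define $g_d'$ and $G'=\sum_d\ell_d'g_d'$ by exchanging the two structures.

A singular value decomposition gives orthonormal bases $(u_{d,i})$ and $(u'_{d,i})$ of the ranges of $P_d$ and $P_d'$ such that $\langle u_{d,i},u'_{d,k}\rangle=0$ for $i\ne k$. The numbers $c_{d,i}=\langle u_{d,i},u'_{d,i}\rangle\in[0,1]$ are the cosines of the principal angles (Björck and Golub, 1973). Pad the shorter basis with zero vectors, for which $c_{d,i}=0$. Fix one such choice for each unordered pair of structures.

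For a multi-index $j=(j_1,\dots,j_D)$, let

$$u_j=\bigotimes_d u_{d,j_d},\qquad u_j'=\bigotimes_d u'_{d,j_d},\qquad c_j=\prod_d c_{d,j_d},\qquad z_{dj}=1-c_{d,j_d}^2 .$$

The nonzero $u_j$ form an orthonormal basis of $V$, and the nonzero $u_j'$ form one of $V'$. The spaces $\operatorname{span}(u_j,u'_j)$ are mutually orthogonal, and $\langle u_j,u_j'\rangle=c_j$. Define the weights

$$\omega_j=\|u_j\|^2\sum_d\lambda_dz_{dj},\qquad \omega_j'=\|u_j'\|^2\sum_d\lambda'_dz_{dj},\qquad t_j=\frac{\max\{\omega_j,\omega_j'\}}{1-c_j},$$

with $t_j=0$ if $c_j=1$. Finally, for an array $X$, let

$$Q(X)=\frac12\sum_jt_j\big\{\langle X,u_j\rangle^2-\langle X,u_j'\rangle^2\big\},\qquad B=\frac12\sum_jt_j\big(\|u_j\|^2-\|u'_j\|^2\big).$$

Given an estimate $\hat\sigma$ of $\sigma$, we say that $m$ *beats* $m'$ if

$$Q(\sqrt r\,\bar y/\hat\sigma)-B>(1+2\epsilon)(G-G'). \tag{3}$$

Exchanging $m$ and $m'$ changes the sign of both sides, so at most one structure beats all the others. That structure is the PAT-ANOVA selection $\hat m$. If there is none, no levels are collapsed. The estimator $\hat\mu$ is the least squares fit to all the data under $\hat m$.

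Estimation by a tournament of tests goes back to Le Cam and Birgé; see Birgé (2006). The choice of test is what is specific to this problem. If all $t_j$ were one, $Q(Y)$ would be the log likelihood ratio of the two fitted models. The weights damp the directions that contribute much noise, and each structure sets them from its own class numbers and sizes. This is why the true numbers and sizes need not be known.

## 3.2 Estimating the Variance, Including the Unreplicated Case

We require that, with probability at least $1-\delta/2$,

$$\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le\eta:=\min\Big\{\frac\epsilon3,\ 3\sqrt{\frac{a_1\log(a_1/\delta)}{N}}\Big\}. \tag{4}$$

This holds trivially if $\sigma$ is known. Otherwise one of the following estimates can be used.

**Proposition 1:** Requirement (4) is met in each of these cases.

- a) $r\ge2$, $N(r-1)\ge100\epsilon^{-2}\log(1/\delta)$, and $\hat\sigma^2$ is the pooled within-cell variance of the $r$ observations per cell.
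- b) At least two levels of factor 1 truly collapse, $N/a_1\ge100\epsilon^{-2}\log(a_1/\delta)$, and $\hat\sigma^2$ is $ra_1/(2N)$ times the smallest squared distance between two slices of $\bar y$ for factor 1.

Part b) allows $r=1$ and places no restriction on the interactions.

# 4 Oracle and Minimax Properties

**Theorem 1:** Let the errors be Gaussian, and let $\hat\sigma$ satisfy (4) with probability at least $1-\delta/2$. Suppose that

$$\Delta_d^2\ge(1+10\epsilon)\,R_d(m^*)\qquad\text{for }d=1,\dots,D. \tag{5}$$

Then the following hold.

- a) With probability at least $1-\delta$, $m^*$ beats every other structure. In particular, $P(\hat m=m^*)\ge1-\delta$.
- b) For any matrix $A$ of contrasts, the law of $A(\hat\mu-\mu)$ is within total variation distance $\delta$ of $N(0,\Sigma)$, where $\Sigma$ is the covariance matrix of $A\tilde\mu$.

The theorem holds for all values of $D$, $a_d$ and $r$. Under its assumptions, a standard level $1-\alpha$ confidence set computed from the selected model has coverage at least $1-\alpha-\delta$. For a fixed table, normality is not needed, and we obtain both conclusions of Post and Bondell without their condition on the groups.

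**Proposition 2:** Fix the table, $\mu$, $\epsilon$ and the $\kappa_d$. Let the errors be independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Let the total sample size $n\to\infty$, with the proportion in each cell tending to a positive limit. Take $r$ to be the smallest cell size, $\delta=1/n$, and $\hat\sigma^2$ the pooled within-cell variance. Then $P(\hat m=m^*)\to1$, and $\sqrt n(\hat\mu-\mu)$ has the same normal limit as $\sqrt n(\tilde\mu-\mu)$.

We next show that (5) is optimal. For the rest of this section the design is balanced, the errors are Gaussian and $\sigma$ is known. The positive statements remain true for any $\hat\sigma$ that meets requirement (4).

Take positive integers with $\bar K_d\bar s_d\le a_d$, and numbers $\bar\Delta_d>0$. Let $\mathcal F$ be the set of tables in which each factor $d$ has at most $\bar K_d$ classes, each of size at least $\bar s_d$, and $\Delta_d\ge\bar\Delta_d$. The *risk* of a selection rule $\check m$ is $\sup_{\mathcal F}P(\check m\ne m^*)$. Put

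$$\bar q_d=\frac1{\bar s_d}\prod_{e\ne d}\bar K_e,\qquad \Psi_d=\log(a_d/\delta)+\sqrt{\bar q_d\log(a_d/\delta)} .$$

**Theorem 2:** Let $0<\delta\le1/4$.

- a) There is a constant $C_D$, depending only on $D$, such that PAT-ANOVA with $\epsilon=1/20$ and the default $\kappa_d$ has risk at most $\delta$ whenever $\bar\Delta_d^2\ge C_D\Psi_d$ for all $d$.
- b) If some rule has risk at most $\delta$, then $\bar\Delta_d^2\ge\Psi_d/6$ for every $d$ with $\bar K_d\ge2$ and $2\bar s_d<a_d$.

The rule in b) may use all the parameters of $\mathcal F$, and may even be told the partitions of the other factors. The procedure in a) uses none of these. For example, take an $a\times a$ table with $\bar s_1=\bar s_2=1$ and $\delta=1/a$. The optimal squared separation for the rows has order $\log a+\sqrt{\bar K_2\log a}$, which ranges from $\log a$ to $\sqrt{a\log a}$ according to how far the columns collapse.

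When the first term of $\Psi_d$ dominates, the same procedure attains the exact constant.

**Theorem 3:** Fix $D$ and $k_1,\dots,k_D>0$. Let $a_1\to\infty$ with $\log a_D=O(\log a_1)$. Suppose that for all $d$,

$$\bar\Delta_d^2=k_d\log a_d,\qquad \bar K_d\ge2,\qquad \bar s_d\le a_d/3,\qquad \log\bar K_d+\bar q_d=o(\log a_d).$$

- a) If $\min_dk_d>8$ and $\sum_d2/k_d<1$, the risk of PAT-ANOVA tends to zero for $\delta=1/\log a_1$ and suitable $\epsilon,\kappa_d$ depending only on $k_1,\dots,k_D$.
- b) If $\min_dk_d<8$, the risk of every rule tends to one.
- c) If $\bar s_d=1$ for all $d$ and $\sum_d2/k_d>1$, the risk of every rule tends to one.

For $D\le4$ the first condition in a) implies the second. The threshold in this regime is then $8\log a_d$ for each factor, whatever the $\bar s_d$. When single levels may form classes and all $k_d$ are equal, the threshold constant is $\max\{8,2D\}$ for every $D$.

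Part b) is the usual obstruction of one level misplaced between two large classes, as in Ndaoud (2022) and Chen and Yang (2021). Part c) comes from a small box of unusual cells that must be located in all factors at once. It is a multiway form of an obstruction in Butucea, Ingster and Suslina (2015). Part a) shows that, in this regime, no other arrangement of classes is harder than these two.

# 5 Computation and Tuning

One comparison (3) needs $D$ singular value decompositions and a change of basis along each factor, so its cost is polynomial in $N$. The number of structures is exponential, and we do not give a polynomial-time search. One is unlikely to exist in general. The problem contains submatrix localization, for which Cai, Liang and Rakhlin (2017) show a gap between the statistical and computational thresholds under a hidden clique hypothesis.

The comparison can also be applied to a short list, such as the structures along the GASH-ANOVA solution path. Pass through the list once, replacing the current choice whenever the next structure beats it. On the event in Theorem 1a), this returns $m^*$ whenever $m^*$ is on the list, even if the list was built from the same data.

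The constants in (2) were chosen to keep the proof short, and they are conservative for small tables.

# 6 Discussion

For Gaussian errors and a fixed number of factors, the oracle property in the balanced interaction model holds at the minimax order of separation, with no knowledge of the number or sizes of the classes. Under the conditions of Theorem 3, with single levels allowed as classes, it holds down to the exact threshold. These guarantees are for PAT-ANOVA, and we do not claim them for the GASH-ANOVA quadratic program.

Three questions remain. We have not found the exact constant when $\bar q_d$ or $\log\bar K_d$ is at least of order $\log a_d$. The finite-sample proof uses normality. Finally, the selection step uses only $r$ observations per cell, which is wasteful in a very unbalanced design.

# 7 Appendix

We use the bounds of Laurent and Massart (2000): for $x>0$, each of the events

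$$\chi^2_\nu\le\nu-2\sqrt{\nu x}\qquad\text{and}\qquad\chi^2_\nu\ge\nu+2\sqrt{\nu x}+2x \tag{6}$$

has probability at most $e^{-x}$.

In Lemmas 1 to 3 a pair $m\ne m'$ is fixed. For $X\in V$, let $X_{d,k}$ be the slice of $X$ at any level in the class $C_k$ of $\pi_d$.

**Lemma 1:** For $X\in V$,

$$\sum_jz_{dj}\langle X,u_j\rangle^2=\sum_{k<l}w_{d,kl}\|X_{d,k}-X_{d,l}\|^2. \tag{7}$$

Moreover,

$$\sum_jz_{dj}\|u_j\|^2=L_d\sum_{k<l}w_{d,kl}\Big(\frac1{|C_k|}+\frac1{|C_l|}\Big)\le2q_dg_d. \tag{8}$$

*Proof.* Let $P_d'$ act along factor $d$. Since $P_d'u_{d,i}=c_{d,i}u'_{d,i}$, the left side of (7) equals $\|(I-P_d')X\|^2$. This is the sum of squares of the slices within the classes of $\pi_d'$. The sum of squares within a class $C'$ is $|C'|^{-1}$ times the sum of squared distances over its unordered pairs of levels, which gives the right side.

For (8), put $X=PZ$ in (7) and take expectations. The difference $(PZ)_{d,k}-(PZ)_{d,l}$ is centered Gaussian, with covariance $|C_k|^{-1}+|C_l|^{-1}$ times a projection of rank $L_d$. ∎

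The next inequality is the source of both conditions in (1).

**Lemma 2:** Let $h_j=(1-c_j)/(1+c_j)$. Then $\sum_d(2/\kappa_d)z_{dj}\le h_j$. Consequently $\max\{\omega_j,\omega_j'\}\le(1-\epsilon)h_j$.

*Proof.* Put $\gamma_d=2/\kappa_d$, so that $\gamma_d\le1/4$ and $\sum_d\gamma_d\le1$. Apply the weighted inequality of arithmetic and geometric means to the numbers $c_{d,j_d}^2$, giving the remaining weight $1-\sum_d\gamma_d$ to the number 1. This yields

$$1-\sum_d\gamma_dz_{dj}\ \ge\ \prod_dc_{d,j_d}^{2\gamma_d}\ \ge\ \sqrt{c_j}\ \ge\ \frac{2c_j}{1+c_j}\ =\ 1-h_j .$$

The second claim follows because $\lambda_d,\lambda_d'\le(1-\epsilon)\gamma_d$. ∎

**Lemma 3:** Suppose $\Theta\in V$. Define

$$T=Q(Y)-B,\qquad U=\frac12\sum_j\omega_j\big\{\langle Y,u_j\rangle^2-\|u_j\|^2\big\}.$$

Then $E\exp(U-T)\le\exp\{\epsilon(G+G')\}$.

*Proof.* Let $U_j$ and $T_j$ be the $j$th terms of $U$ and $T$. The pairs $(U_j,T_j)$ are independent, because they involve orthogonal subspaces. They vanish if $c_j=1$. Fix $j$ with $c_j<1$, drop the subscript on the scalars, and write

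$$x=\langle Y,u_j\rangle,\qquad x'=\langle Y,u_j'\rangle,\qquad\bar\omega=\max\{\omega,\omega'\}.$$

We claim that

$$E\,e^{U_j-T_j}\le(1-\bar\omega^2/h)^{-1/2}. \tag{9}$$

*Case (i): $u_j'=0$.* Here $c=0$ and $t=\omega$, so $U_j=T_j$.

*Case (ii): $u_j=0$ and $u_j'\neq0$.* Here $c=0$, $h=1$ and $t=\bar\omega<1$. Since $u_j'\perp V$, we have $x'\sim N(0,1)$. The expectation equals $\{(1-t)e^t\}^{-1/2}$, which is at most $(1-t^2)^{-1/2}$.

*Case (iii): both vectors are nonzero.* Put $z=1-c^2$. Since $\Theta\in V$, we have $x'=cx+\sqrt z\,\xi$, with $\xi$ standard normal and independent of $x$. Lemma 2 gives $t(1+c)=\bar\omega/h<1$, and so $tz<1$. Integrating over $\xi$,

$$E\big(e^{-T_j}\mid x\big)=(1-tz)^{-1/2}e^{-\psi x^2/2},\qquad\psi=\frac{t(1-t)z}{1-tz}.$$

The inequality $t(1+c)\le1$ implies $(1-t)/(1-tz)\ge1/(1+c)$. Hence $\psi\ge t(1-c)=\bar\omega\ge\omega$.

For $b\ge0$ and a normal variable $x$ with unit variance, $Ee^{-bx^2/2}\le(1+b)^{-1/2}$, whatever its mean. Therefore

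$$E\,e^{U_j-T_j}\le\big\{(1-tz)(1+\psi-\omega)e^{\omega}\big\}^{-1/2}.$$

Now $(1+\psi-\omega)e^\omega\ge(1+\psi-\omega)(1+\omega)\ge1+\psi$. Also $(1-tz)(1+\psi)=1-t^2z=1-\bar\omega^2/h$. This proves (9).

By Lemma 2, $\bar\omega_j^2/h_j\le1-\epsilon$. Since $-\log(1-y)\le y/\epsilon$ for $0\le y\le1-\epsilon$,

$$\log E\,e^{U-T}\le\frac1{2\epsilon}\sum_{j:\,c_j<1}\frac{\omega_j^2+\omega_j'^2}{h_j}.$$

The Cauchy–Schwarz inequality and Lemma 2 give $\omega_j^2\le h_j\|u_j\|^2\sum_d(\kappa_d/2)\lambda_d^2z_{dj}$. By (8) and (2),

$$\sum_{j:\,c_j<1}\frac{\omega_j^2}{h_j}\le\sum_d\kappa_d\lambda_d^2q_dg_d\le\frac{\epsilon^2}4G .$$

The same bound holds with primes, and the lemma follows. ∎

**Lemma 4:** Let $\pi$ partition $a$ levels into $K$ classes, and let $0<\rho\le1/4$. For a partition $\pi'$ with $K'$ classes, define $g$ and $g'$ as in Section 3.1. Then

$$\sum_{\pi'\ne\pi}a^{-g'}(\rho/K')^{20g'}(\rho/K)^{20g}\le\rho/100 .$$

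*Proof.* Suppose a set of size $b$ is split into parts of sizes $b_1\ge b_2\ge\cdots$, and let $f=b-b_1$. Then

$$\frac1b\sum_{k<l}b_kb_l=\frac{b^2-\sum_kb_k^2}{2b}\ge\max\Big\{\frac f2,\ f\Big(1-\frac fb\Big)\Big\}. \tag{10}$$

In each class $C$ of $\pi$, choose a largest intersection with a class of $\pi'$ and call it the core of $C$. Let $f_C$ be the number of levels of $C$ outside the core, and let $f=\sum_Cf_C$. Let $K-v$ be the number of classes of $\pi'$ that contain a core. Then $K-v\le K'\le K-v+f$, and $(v,f)=(0,0)$ only if $\pi'=\pi$.

Apply (10) to each class of $\pi$, split by $\pi'$. This gives $g'\ge f/2$. Next apply it to each class of $\pi'$, split by $\pi$. A class containing $i$ cores has at least $i-1$ levels outside its largest part, so $g\ge v/2$.

Let $g'_C$ be the contribution of $C$ to $g'$. If $f_C>0$, put $p=f_C/|C|\ge1/a$. By (10),

$$g'_C\log a\ge f_C(1-p)\log(1/p)\ge f_C\{\log(1/p)-1\}.$$

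Since $\binom{|C|}{f_C}\le(e/p)^{f_C}$, it follows that

$$a^{-g'}\prod_C\binom{|C|}{f_C}\le e^{2f}. \tag{11}$$

We now count the partitions $\pi'$ with given $v$, $f$ and $K'$.

- There are $\binom{K+f-1}{f}$ vectors $(f_C)$. If $K\le2K'$, this is at most $(2K')^f$. Otherwise $K<2v$, and it is at most $2^{K+f}\le4^v2^f$. In both cases it is at most $4^v(2K')^f$.
- Given $(f_C)$, the cores can be chosen in at most $\prod_C\binom{|C|}{f_C}$ ways.
- The cores are grouped by $v$ mergers, in at most $K^{2v}$ ways.
- The other $f$ levels are assigned to classes in at most $K'^f$ ways.

For given $(v,f)$ there are at most $f+1\le2^f$ values of $K'$. Combine these counts with (11), $g\ge v/2$ and $g'\ge f/2$. The powers of $K$ and $K'$ from the counts are absorbed by $K^{-10v}K'^{-10f}$, so the sum is at most

$$\sum_{(v,f)\ne(0,0)}(4\rho^{10})^v(4e^2\rho^{10})^f\le(1-\rho/1000)^{-2}-1\le\rho/100 .\qquad∎$$

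### Proof of Theorem 1

**Proof of a):** Write $m=m^*$. We first define one event that controls $U$ for all competitors at once. For classes $C_k\ne C_l$ of $\pi_d$, let $v=|C_k|^{-1}+|C_l|^{-1}\le2/s_d$ and

$$H_{d,kl}=\|(PY)_{d,k}-(PY)_{d,l}\|^2-vL_d .$$

The difference of slices equals $b+\sqrt v\,\xi$. Here $\|b\|\ge\Delta_d$, and $\xi$ is standard normal in a space of dimension $L_d$ that contains $b$.

Put $x=2\log(DK_d/\delta)\le2\epsilon^2\ell_d$. By (6) and the normal tail bound, with probability at least $1-2e^{-x}$,

$$H_{d,kl}\ge\|b\|^2-2\|b\|\sqrt{2vx}-2v\sqrt{L_dx}\ge(1-\epsilon)\Delta_d^2-\frac{4x}\epsilon-4\sqrt{q_dx}.$$

By (1) and (2), each of the last two terms is at most $\epsilon R_d$. With (5) and $\epsilon\le1/20$, this gives

$$H_{d,kl}\ge(1+7\epsilon-10\epsilon^2)R_d\ge(1+6.5\epsilon)R_d .$$

Let $\Omega$ be the event that this bound holds for all $d$ and all $k<l$. Then

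$$P(\Omega^c)\le\sum_dK_d^2\Big(\frac{\delta}{DK_d}\Big)^2\le\delta/4 .$$

On $\Omega$, Lemma 1 with $X=PY$ shows that, for every $m'$,

$$U=\frac12\sum_d\lambda_d\sum_{k<l}w_{d,kl}H_{d,kl}\ge(1-\epsilon)(1+6.5\epsilon)G\ge(1+5\epsilon)G. \tag{12}$$

Next we account for $\hat\sigma$. The only indices that contribute to $B$ have exactly one of $u_j,u_j'$ nonzero, and for these $t_j=\omega_j+\omega_j'$. By (8),

$$|B|\le\sum_d(\lambda_dq_dg_d+\lambda_d'q_d'g_d').$$

Every structure has $q_d\le N/a_d$ and $\ell_d\ge\log(a_d/\delta)$. Since $a_1\le a_d$, it follows that $\eta\sqrt{q_d/\ell_d}\le3$. Hence, by (2),

$$\eta\lambda_dq_d\le\frac{\epsilon\ell_d}{2\sqrt{\kappa_d}}\,\eta\sqrt{q_d/\ell_d}\le0.54\,\epsilon\ell_d ,$$

and likewise with primes. Also $\eta(1+2\epsilon)\le0.37\epsilon$.

Suppose that (4) holds and $m$ does not beat $m'$. Multiplying the reverse of (3) by $\hat\sigma^2/\sigma^2$ gives

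$$T\le(1+2\epsilon)(G-G')+\eta\{|B|+(1+2\epsilon)(G+G')\}\le(1+3\epsilon)G-(1+\epsilon)G'.$$

If $\Omega$ also holds, (12) then gives

$$U-T\ge2\epsilon G+(1+\epsilon)G'.$$

By Lemma 3 and Markov's inequality, this last event has probability at most $\exp(-\epsilon G-G')$.

Put $\rho=\delta/D$. From (2) and $\epsilon\le1/20$,

$$\exp(-\epsilon G-G')\le\prod_da_d^{-g_d'}(\rho/K_d')^{20g_d'}(\rho/K_d)^{20g_d}.$$

The $d$th factor depends only on $\pi_d'$, and it equals one if $\pi_d'=\pi_d$. By Lemma 4, the sum over all $m'\ne m$ is at most $(1+\rho/100)^D-1\le\delta/50$. The probability that $m$ fails to beat some structure is therefore at most $\delta/2+\delta/4+\delta/50<\delta$.

**Proof of b):** By a), $\hat\mu=\tilde\mu$ with probability at least $1-\delta$. The vector $A(\tilde\mu-\mu)$ has law exactly $N(0,\Sigma)$. ∎

### Proof of Proposition 1

In a), take $\nu=N(r-1)$ and $x=2\log(1/\delta)$. Then $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$, and the two events in (6) have total probability at most $2\delta^2\le\delta/2$.

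In b), take $\nu=N/a_1$ and $x=2\log(a_1/\delta)$. Then $\nu\hat\sigma^2/\sigma^2$ is the minimum of $\binom{a_1}2$ possibly noncentral $\chi^2_\nu$ variables. Each is stochastically at least a central one, and at least one is central. Apply the lower bound in (6) to all of them, and the upper bound to a central one. The total failure probability is at most $a_1^2e^{-x}\le\delta/2$.

In both cases $x/\nu\le\epsilon^2/50$. Outside the failure event,

$$|\hat\sigma^2/\sigma^2-1|\le2\sqrt{x/\nu}+2x/\nu\le2.1\sqrt{x/\nu}\le\eta .\qquad∎$$

### Proof of Proposition 2

We still have $Y=\Theta+Z$, now with $Z=O_P(1)$, and $\hat\sigma\to\sigma$ in probability. There are finitely many structures, and each $\ell_d$ has order $\log n$. For large $n$ we have $\lambda_d=2(1-\epsilon)/\kappa_d$ for every structure, so the weights $t_j$ no longer depend on $n$. Let $m=m^*$ and fix $m'\ne m$.

If $G=0$, then $V\subset V'$ and $G'\to\infty$. Each nonzero $u_j$ has $c_j=1$ and $t_j=0$, and the remaining $u_j'$ are orthogonal to $\Theta$. The left side of (3) is $O_P(1)$, while the right side tends to $-\infty$.

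If $G>0$, we use $\langle\Theta,u_j'\rangle=c_j\langle\Theta,u_j\rangle$, $t_j(1-c_j^2)\ge\omega_j$ and (7) to get

$$Q(\Theta)\ge\frac12\sum_j\omega_j\langle\Theta,u_j\rangle^2\ge\frac12\sum_{d:\,g_d>0}\lambda_dg_d\Delta_d^2 .$$

This is at least a positive multiple of $r$. Also $Q(Y)=Q(\Theta)+O_P(\sqrt r)$, and the right side of (3) is $O(\log n)=o(r)$.

In both cases $m^*$ beats $m'$ with probability tending to one. Hence $P(\hat\mu=\tilde\mu)\to1$, and the central limit theorem for $\tilde\mu$ completes the proof. ∎

### Proof of Theorem 2

**Proof of a):** On $\mathcal F$ we have $q_d\le\bar q_d$. Since $K_d\le a_d$, $\ell_d$ is at most a multiple of $\log(a_d/\delta)$ that depends only on $D$. Thus (5) holds for a suitable $C_D$, and Theorem 1 applies.

**Proof of b):** With a balanced design and known $\sigma$, $Y$ is sufficient. Fix $d$, and write $a=a_d$, $s=\bar s_d$, $\Delta=\bar\Delta_d$ and $L=\prod_{e\ne d}\bar K_e$.

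For each $e\ne d$, fix a partition into $\bar K_e$ classes of size at least $\bar s_e$. Let $\phi_1,\dots,\phi_L$ be the normalized indicators of the blocks that these partitions form in a slice. For $\xi\in\{-1,1\}^L$, put

$$v_\xi=\tau\sum_l\xi_l\phi_l,\qquad \tau^2=\Delta^2/L .$$

Fix a set $S$ of $s$ levels of factor $d$. In table 0, the slices at the levels in $S$ equal $v_\xi$ and the other slices are zero. For each of the $M=a-s$ levels $i\notin S$, table $i$ is the same except that slice $i$ also equals $v_\xi$.

Add to all these tables the same main effects for the other factors, constant on their classes and large enough to give separations at least $\bar\Delta_e$. These effects are known and can be subtracted from the data. Since $2s<a$, all the tables lie in $\mathcal F$. Their structures $m_0$ and $m_i$ are distinct and do not depend on $\xi$.

Let $F_0$ and $F_i$ be the laws of $Y$ when $\xi$ is uniform. If a rule $\check m$ has risk at most $\delta$, then some $i$ has

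$$F_0(\check m=m_i)\le\delta/M\qquad\text{and}\qquad F_i(\check m=m_i)\ge1-\delta .$$

By the data processing inequality, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(F_i\|F_0)\ge(1-\delta)\log(M/\delta)-\log2\ge\tfrac14\log(a/\delta). \tag{13}$$

The last step uses $\delta\le1/4$, $M\ge2$ and $M>a/2$.

We bound the divergence from above in two ways. First, convexity gives $\mathrm{KL}(F_i\|F_0)\le\Delta^2/2$.

Second, the slices other than $i$ have the same joint law under $F_i$ and $F_0$. Given these slices, the $\xi_l$ are independent with means $b_l=\tanh(\tau W_l)$. Here $W_l$ is the sum over $S$ of the coordinates along $\phi_l$, and $EW_l^2=s+s^2\tau^2$. Thus

$$Eb_l^2\le\min\{1,\ s\tau^2+s^2\tau^4\}\le2s\tau^2 .$$

Conditionally, the coordinate of slice $i$ along $\phi_l$ is standard normal under $F_0$, and a mixture of $N(\tau,1)$ and $N(-\tau,1)$ under $F_i$. The likelihood ratio has second moment $\cosh\tau^2+b_l^2\sinh\tau^2$ under $F_0$. By Jensen's inequality, the conditional divergence is at most the logarithm of this moment, which is at most $\tau^4/2+b_l^2\tau^2$. The other coordinates contribute nothing. The chain rule gives

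$$\mathrm{KL}(F_i\|F_0)\le L(\tau^4/2+2s\tau^4)\le\tfrac52\,\Delta^4/\bar q_d .$$

Comparing both bounds with (13), we find $\log(a/\delta)\le2\Delta^2$ and $\sqrt{\bar q_d\log(a/\delta)}\le\sqrt{10}\,\Delta^2$. Hence $\Psi_d\le6\Delta^2$. ∎

### Proof of Theorem 3

**Proof of a):** Choose $\epsilon\le1/20$ so small that $\kappa_d=k_d/(1+11\epsilon)$ satisfies (1). Uniformly over $\mathcal F$, we have $\ell_d=(1+o(1))\log a_d$ and $q_d=o(\ell_d)$. Therefore $R_d=(1+o(1))\kappa_d\log a_d$, and (5) eventually holds throughout $\mathcal F$. By Theorem 1 the risk is at most $\delta$, which tends to zero.

**Proof of b):** Let $k_d<8$. Give every other factor one class. Give factor $d$ two classes, whose slices are known constant arrays at distance $\bar\Delta_d$. Assign $\bar s_d$ fixed levels to each class, and assign the remaining $a_d-2\bar s_d\ge a_d/3$ levels by independent fair coins. All these tables lie in $\mathcal F$, and the structure determines the coins.

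The Bayes rule guesses each coin separately. Each guess is wrong with probability $\Phi(-\bar\Delta_d/2)=a_d^{-k_d/8+o(1)}$, where $\Phi$ is the standard normal distribution function. The probability that all guesses are right is at most $\exp(-a_d^{1-k_d/8+o(1)})$, which tends to zero.

**Proof of c):** Put $S=(\log a_1)^2$ and $b_d=\lfloor S/(k_d\log a_d)\rfloor$. Then $b_d\to\infty$ and $b_d=O(\log a_d)$. For each box $I=I_1\times\dots\times I_D$ with $|I_d|=b_d$, let $\Theta_I$ be the positive multiple of the indicator of $I$ with $\|\Theta_I\|^2=S$.

Each factor then has two classes, with $\Delta_d^2=S/b_d\ge k_d\log a_d$, so $\Theta_I\in\mathcal F$. Eventually $b_d<a_d/2$, and different boxes have different structures $m_I$. The number $M$ of boxes satisfies

$$\log M\ge\sum_db_d\log(a_d/b_d)=(1+o(1))\,S\sum_d1/k_d .$$

Let $F_I$ be the law of $Y$ under $\Theta_I$, and $F_0$ its law under $\Theta=0$. Under $F_I$, the variable $\log(dF_I/dF_0)$ is $N(S/2,S)$. For any rule $\check m$, splitting according to whether this variable exceeds $S/2+S^{3/4}$ gives

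$$F_I(\check m=m_I)\le\Phi(-S^{1/4})+e^{S/2+S^{3/4}}F_0(\check m=m_I).$$

The events $\{\check m=m_I\}$ are disjoint, so the average of the left side over $I$ is at most $\Phi(-S^{1/4})+e^{S/2+S^{3/4}}/M$. This tends to zero because $\sum_d1/k_d>1/2$. ∎
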